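# Certified Domain Adaptation of Linear Classifiers from Noisy Source Labels in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of checking, without target labels, that a classifier has adapted to a new domain. Our only assumption is that the Bayes classifier of the source domain is linear. The two marginals, the noise level at each point, and the target labels are arbitrary. Our first contribution is a validation procedure that bounds the target risk of any classifier, up to the target $\gamma$-margin error of that linear rule. The bound is small whenever the classifier is nearly optimal on the source and the source labels carry information on the regions where the target lives. Our second contribution is an algorithm that learns such a classifier. In dimension $d$, both run in time $\exp\big(\tilde O(\sqrt{\min\{d,1/\gamma\}})\big)$. To our knowledge, the best previous exponent under this noise model was $\min\{d,1/\gamma\}$, even without any shift. We prove that the square root is optimal for statistical query algorithms, up to logarithmic factors. We also derive a PAC-Bayesian adaptation bound whose only unobservable term does not depend on the posterior, and we extend the analysis to multiple sources.

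## 1 Introduction

A physician who moves to a new hospital keeps using what she has learned, but she also notices the patients about whom her experience says nothing. We would like the same from a classifier. In *unsupervised domain adaptation*, a learner receives labeled examples from a source distribution and unlabeled examples from a target distribution. It has to predict well on the target, and its user needs to know whether it does.

The classical bounds relate the target risk to a worst-case disagreement between classifiers (Ben-David et al., 2010a), which is hard to compute. Germain et al. (2015) replace the worst case by an average over a posterior distribution, and obtain a practical algorithm for linear classifiers. Their bound contains a term that depends on the posterior and on the target labels. They neglect this term, and they select hyperparameters by reverse validation, which has no guarantee. In their conclusion, they call for a PAC-Bayesian validation procedure and for an explicit control of the neglected term.

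We address these two questions for all marginal distributions. Reverse validation retrains a learner on target labels that agree with the current classifier. We retrain it on a few target labels that *contradict* the classifier. If the classifier errs on a fraction $\varepsilon$ of the target, then $k$ such labels are all correct with probability $\varepsilon^k$. Ordinary generalization needs $k\approx d$, and hence exponential time. However, a PAC-Bayesian argument shows that $k\approx\sqrt d$ labels already generalize to a region of mass $\exp(-\tilde O(\sqrt d))$.

The main difficulty is to retrain under label noise. No linear classifier fits the source sample, and minimizing the number of errors is intractable. We avoid this minimization. We only ask the new classifier to be no worse than the current one on the region where they conflict, and we show that the ellipsoid method achieves this in polynomial time. Discarding such regions gives a certificate. Reversing the prediction on them gives a learning algorithm.

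The paper is organized as follows. Section 2 presents the setting and earlier work, and Section 3 the PAC-Bayesian lemma. Section 4 states the main theorems and reduces them to a search problem, which Section 5 solves in two ways. Section 6 gives the lower bound and Section 7 the multisource extension. We discuss the results in Section 8 and conclude in Section 9.

## 2 Domain Adaptation Related Works

### 2.1 Notations and Setting

The input space $X$ is the unit ball of $\mathbb R^d$, with $d\ge2$, and the labels are $\pm1$. The source and target domains are distributions $P_S$ and $P_T$, with marginals $D_S$ and $D_T$. Algorithms draw independent examples from $P_S$ and from $D_T$. We write $R_P(f)=P(f(x)\ne y)$ for the risk, $h_w(x)=\operatorname{sgn}(w\cdot x)$, and $\eta(x)=\mathbf E_{P_S}[y\mid x]$.

**Assumption 1.** There is a unit vector $w^*$ such that, $D_S$-almost surely, either $\eta(x)=0$ or $\eta(x)\,w^*\!\cdot x>0$.

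In other words, each source label is $h_{w^*}(x)$, flipped with an unknown probability that depends on $x$ and is at most $1/2$. This includes Massart noise, Tsybakov noise, and the binary response model of Manski (1985).

We call $\sigma(A)=\mathbf E_{D_S}[\,|\eta|\,\mathbf 1_A]$ the *signal measure* of the source. The excess source risk of a classifier $f$ is
$$\mathcal E_S(f)=R_{P_S}(f)-R_{P_S}(h_{w^*})=\sigma(f\ne h_{w^*}).$$
Given a resolution $\gamma\in(0,1]$, we define
$$\lambda_\gamma=P_T(y\,w^*\!\cdot x<\gamma),\qquad s_\gamma=\sigma(|w^*\!\cdot x|<\gamma).$$
The term $\lambda_\gamma$ measures how far the target labels are from the source rule. A term of this kind is unavoidable without target labels (Ben-David et al., 2010b). If $h_{w^*}$ is also optimal on the target, then $\lambda_\gamma$ is at most the target Bayes risk plus the target mass within distance $\gamma$ of the boundary.

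Finally, the *transfer profile* is
$$\Psi(s)=\sup\{D_T(A):\sigma(A)\le s\}.$$
It is the largest target disagreement with $h_{w^*}$ among all classifiers of excess source risk at most $s$. It is a class-free analogue of the modulus of transfer of Hanneke and Kpotufe (2024). For example, if $|\eta|\ge\beta$ and $D_T(A)\le M D_S(A)+\Delta$ for all $A$, then $\Psi(s)\le Ms/\beta+\Delta$. Our algorithms never estimate $\Psi$.

Running times count operations on real numbers. Drawing an example or evaluating a given classifier costs one operation.

### 2.2 Necessity of a Validation Procedure

For a posterior $\rho$ over voters, with Gibbs classifier $G_\rho$, Germain et al. (2015) prove
$$R_{P_T}(G_\rho)\le R_{P_S}(G_\rho)+\tfrac12\operatorname{dis}_\rho(D_S,D_T)+|e_{P_T}(\rho)-e_{P_S}(\rho)|.\tag{1}$$
Here $\operatorname{dis}_\rho$ is the gap between the two domains in the probability that two independent voters disagree. The joint error $e_P(\rho)$ is the probability that both voters err. The last term of (1) is the one that they neglect.

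This term can be large even when one linear classifier is perfect on both domains. Let $D_S$ be uniform on $\pm e_1$, and let $D_T$ be uniform on $\pm b$, where $b=(e_1+e_2)/\sqrt2$. Label both domains by $w^*=(e_1-2e_2)/\sqrt5$. The Gaussian posterior $\mathcal N(t(e_1+b),I)$ has $\operatorname{dis}_\rho=0$ by symmetry. As $t$ grows, its source risk tends to $0$ and its target risk tends to $1$.

Reverse validation (Bruzzone and Marconcini, 2010; Zhong et al., 2010) fails on the same example. A hard-margin SVM, retrained on its own target predictions, classifies the source perfectly although all these predictions are wrong.

### 2.3 Algorithms with Guarantees

*Certificates.* Goldwasser et al. (2020) handle arbitrary shifts by abstaining, using an oracle for empirical risk minimization. Kalai and Kanade (2021) relate this task to learning with one-sided error. Rosenfeld and Garg (2023) train a critic to contradict the classifier, and their bound is valid if the critic is well optimized. The efficient testers of Klivans et al. (2024) and Chandrasekaran et al. (2024) require a structured source marginal, such as a Gaussian. Weill and Wang (2026) select models by pseudo-labeling in kernel generalized linear models.

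*Noiseless labels.* Chebyshev polynomials give one-sided learners with exponent $\tilde O(1/\sqrt\gamma)$ (Klivans and Servedio, 2008; Kanade and Thaler, 2014). Patel and Vempala (2026) learn polyhedra with a margin with exponent $\tilde O(\sqrt d)$, by fitting a halfspace to many examples of one class and a few guessed examples of the other. We borrow both ideas.

*Noisy labels.* When the flip probabilities are at most $p<1/2$, risk $p+\varepsilon$ can be reached in polynomial time (Diakonikolas et al., 2019; Chen et al., 2020). This does not suffice for adaptation, because the excess risk may remain constant and lie exactly where the target lives. For arbitrary marginals, the methods that we know for reaching excess risk $\varepsilon$ are agnostic ones. Exhaustive search takes time $\exp(\tilde O(d))$, and the kernel method of Shalev-Shwartz et al. (2011) takes time $\exp(\tilde O(1/\gamma))$.

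## 3 PAC-Bayesian Theory with Very Few Examples

At zero empirical risk, the theorem of Seeger (2002) bounds $-\ln(1-\text{risk})$ by about $\mathrm{KL}/k$, where $k$ is the sample size. It therefore remains informative when $k$ is much smaller than the Kullback–Leibler divergence. We need the following version. Set
$$K=d\ln(9/\gamma),\qquad \tau=(2e^K)^{-1/k}.$$

**Lemma 1.** *Let $z_1,\dots,z_k$ be drawn independently from a distribution $\mu$ on $X$. With probability at least $1/2$, every $w$ with $\|w\|\le2$ and $\min_i w\cdot z_i\ge3\gamma/4$ satisfies $\mu(w\cdot z\ge\gamma/4)\ge\tau$.*

*Proof.* Let the prior $\pi$ be uniform on the ball of radius $2+\gamma/4$. Put $p(v)=\mu(v\cdot z\ge\gamma/2)$ and
$$\xi=\mathbf E_{v\sim\pi}\ \frac{\prod_{i\le k}\mathbf 1[v\cdot z_i\ge\gamma/2]}{p(v)^k},$$
with $0/0=0$ and $1/0=\infty$. By Tonelli's theorem $\mathbf E\,\xi\le1$, so $\xi\le2$ with probability at least $1/2$.

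Take $w$ as in the statement. The ball of radius $\gamma/4$ around $w$ has prior mass $(1+8/\gamma)^{-d}\ge e^{-K}$. For every $v$ in this ball, the numerator equals $1$ and $p(v)\le\mu(w\cdot z\ge\gamma/4)$. Hence $e^{-K}\mu(w\cdot z\ge\gamma/4)^{-k}\le\xi\le2$. ∎

## 4 Validation Theorems for Domain Adaptation

### 4.1 Main Results

Fix $\gamma\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$, and let
$$\mathsf T=\min\Big\{e^{O\left(\sqrt{d\,\ln(9/\gamma)\,\ln(1/\varepsilon)}\right)},\ (4/\varepsilon)^{O(1/\sqrt\gamma)}\Big\}\cdot\operatorname{poly}\Big(d,\frac1\gamma,\frac1\varepsilon,\ln\frac1\delta\Big).$$

**Theorem 1 (validation).** *There is an algorithm with time and sample size at most $\mathsf T$ that, given any classifier $f$, outputs a number $\operatorname{val}(f)$ with the following property. For all domains satisfying Assumption 1, with probability at least $1-\delta$,*
$$R_{P_T}(f)\le\operatorname{val}(f)+\lambda_\gamma\qquad\text{and}\qquad\operatorname{val}(f)\le\Psi\big(2\mathcal E_S(f)+\varepsilon\big)+3\varepsilon.\tag{2}$$
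*It also outputs a set $F\subseteq X$ such that, on the same event,*
$$P_T\big(f(x)\ne y,\ x\notin F\big)\le\lambda_\gamma+\varepsilon\qquad\text{and}\qquad\sigma(F)\le2\mathcal E_S(f)+\varepsilon.\tag{3}$$

The first inequality of (2) says that the certificate is valid under every shift. The second says when it is small. By (3), the algorithm also locates the points on which $f$ should not be trusted.

**Theorem 2 (learning).** *There is an algorithm with time and sample size at most $\mathsf T$ that, under Assumption 1 and with probability at least $1-\delta$, outputs a classifier $\hat h(x)=\operatorname{sgn}(w\cdot x-\theta)$ with*
$$\mathcal E_S(\hat h)\le2(\varepsilon+s_\gamma).$$

The first exponent in $\mathsf T$ depends on $\gamma$ only through its logarithm. If $\varepsilon$ and $\gamma$ are inverse polynomial in $d$, the running time is $d^{O(\sqrt d)}$. For fixed $\varepsilon$ and $\delta$, it is $2^{o(d)}$ as soon as $\gamma\ge2^{-o(d)}$.

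### 4.2 A PAC-Bayesian Bound for Domain Adaptation

We now return to the neglected term of (1). Learn $\hat h$ by Theorem 2 and validate it by Theorem 1. Let $\hat T$ be a fresh target sample of size $m'\ge8$, labeled by $\hat h$.

**Corollary 1.** *Fix any set of voters and any prior $\pi$ on it. With probability at least $1-4\delta$, we have $\operatorname{val}(\hat h)\le\Psi(5\varepsilon+4s_\gamma)+3\varepsilon$ and, for every posterior $\rho$,*
$$\big|R_{P_T}(G_\rho)-R_{\hat T}(G_\rho)\big|\le\operatorname{val}(\hat h)+\lambda_\gamma+\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt{m'}/\delta)}{2m'}}.$$
*The same bound holds for $|e_{P_T}(\rho)-e_{\hat T}(\rho)|$, with $2\,\mathrm{KL}$ in place of $\mathrm{KL}$.*

*Proof.* The first claim combines the two theorems. The total variation distance between $P_T$ and the law of $(x,\hat h(x))$ is at most $R_{P_T}(\hat h)\le\operatorname{val}(\hat h)+\lambda_\gamma$. It remains to apply Lemma 5 to the latter law, first to voters and then to pairs of voters. ∎

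The only unobservable term, $\lambda_\gamma$, is the same for all posteriors.

### 4.3 Reduction to a Search Problem

Both algorithms repeatedly modify a partial classifier $g:X\to\{-1,0,1\}$. Put
$$z(x)=-g(x)\,x,\qquad B(g)=\{x: w^*\!\cdot z(x)\ge\gamma\}.$$
Thus $B(g)$ is the unknown set on which $w^*$ contradicts $g$ with margin $\gamma$. The *score* of a set $A\subseteq\{g\ne0\}$ is
$$J(A)=a\,D_T(A)-\mathbf E_{P_S}\big[y\,g(x)\,\mathbf 1_A(x)\big].$$
It can be estimated without target labels. We use two modes, each with its own weight $a$ and measure $\nu$:

- in *validation mode*, $a=\varepsilon$ and $\nu=D_T$;
- in *learning mode*, $a=0$ and $\nu=\sigma$.

**Definition 1.** A *search of strength* $\kappa\in(0,1]$ receives $g$, a mode, and a confidence parameter $\delta'$, and returns a set $A\subseteq\{g\ne0\}$. Whenever $\nu(B(g))>\varepsilon$, it must achieve $J(A)\ge\kappa$ with probability at least $1-\delta'$.

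Section 5 provides a search for which $1/\kappa$, the running time, and the cost of testing membership in $A$ are all bounded by an expression of the form $\mathsf T$.

*The common loop.* In each round, run the search on fresh samples, then estimate $J(A)$ within $\kappa/4$ on further fresh samples. Stop if the estimate is below $3\kappa/4$. Otherwise, update $g$ on $A$. Allow at most $5/\kappa$ rounds, and give each search and each estimate a failure probability of $\delta\kappa/20$. With probability at least $1-\delta/2$, the following two facts hold:

1. Every update has $J(A)\ge\kappa/2$.
2. If the stopping rule is triggered, then $\nu(B(g))\le\varepsilon$.

*Proof of Theorem 1.* Start from $g=f$ in validation mode, and update by setting $g=0$ on $A$. The updated sets are disjoint. Let $F$ be their union. Their scores sum to
$$\varepsilon D_T(F)-\mathbf E_{P_S}[y f\mathbf 1_F]\le2.$$
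There are therefore at most $4/\kappa$ updates, and the loop stops with $D_T(B(g))\le\varepsilon$. An error of $f$ outside $F$ either has $y\,w^*\!\cdot x<\gamma$ or belongs to $B(g)$. This gives the first part of (3).

The sum of the scores is also nonnegative. Hence
$$\varepsilon\ge\mathbf E_{P_S}[yf\mathbf 1_F]=\sigma(F)-2\sigma\big(F\cap\{f\ne h_{w^*}\}\big)\ge\sigma(F)-2\mathcal E_S(f),$$
which is the second part of (3).

Finally, estimate $D_T(F)$ within $\varepsilon$, with failure probability $\delta/2$, and let $\operatorname{val}(f)$ be this estimate plus $2\varepsilon$. Then $D_T(F)+\varepsilon\le\operatorname{val}(f)\le D_T(F)+3\varepsilon$, and (2) follows from (3). ∎

*Proof of Theorem 2.* Start from $g\equiv1$ in learning mode, and update by replacing $g$ with $-g$ on $A$. An update lowers $R_{P_S}(g)$ by exactly $J(A)$, so there are at most $2/\kappa$ updates. At the end,
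$$\mathcal E_S(g)\le\sigma(B(g))+s_\gamma\le\varepsilon+s_\gamma.$$
We conclude with the next lemma, applied with failure probability $\delta/2$. ∎

**Lemma 2.** *Given any $g:X\to\{\pm1\}$, one can find in time $\operatorname{poly}(d,1/\gamma,1/\varepsilon,\ln(1/\delta))$ a classifier $\hat h(x)=\operatorname{sgn}(w\cdot x-\theta)$ such that $R_{P_S}(\hat h)\le R_{P_S}(g)+s_\gamma/2+\varepsilon$ with probability at least $1-\delta$.*

This lemma adapts the distillation step of Chen et al. (2020). Its proof is in Appendix B.

## 5 Two Searches for Linear Classifiers

### 5.1 Retraining on Contradicting Labels

**Proposition 1.** *For every integer $k\ge1$, there is a search of strength $\kappa=\gamma\varepsilon^2\tau/4$. It uses $\operatorname{poly}(d,1/\kappa,\ln(1/\delta'))$ labeled examples, and its running time is $\varepsilon^{-k}$ times such a polynomial.*

The choice $k=\big\lceil\sqrt{K/\ln(1/\varepsilon)}\,\big\rceil$ gives the first bound in $\mathsf T$.

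#### 5.1.1 The algorithm

For $\|w\|\le2$, define the region $A_w=\{x:w\cdot z(x)\ge\gamma/4\}$ and the vector
$$c(w)=\mathbf E_{P_S}\left[\frac{y\,x}{|w\cdot x|}\,\mathbf 1_{A_w}(x)\right],$$
whose norm is at most $4/\gamma$. On $A_w$ we have $\operatorname{sgn}(w\cdot x)=-g(x)$, so
$$c(w)\cdot w=-\mathbf E_{P_S}[y\,g\,\mathbf 1_{A_w}].\tag{4}$$
By Assumption 1, we also have
$$c(w)\cdot w^*=\mathbf E_{D_S}\left[|\eta|\,\frac{|w^*\!\cdot x|}{|w\cdot x|}\,\mathbf 1_{A_w}\right]\ge\frac\gamma2\,\sigma\big(A_w\cap B(g)\big).\tag{5}$$
Thus, if $w$ does worse than $g$ on $A_w$, the vector $c(w)$ separates $w$ from $w^*$. Weighting by the inverse margin comes from work on Massart noise (e.g., Diakonikolas et al., 2024).

Set $\alpha=\gamma\kappa/15$. The search has three steps.

1. Draw $O(\alpha^{-2}(d+\ln(1/\delta')))$ examples from each of $P_S$ and $D_T$. Let $\hat c$ and $\hat J$ be the empirical versions of $c$ and $J$.
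2. Repeat the following trial $\lceil2\varepsilon^{-k}\ln(2/\delta')\rceil$ times. Draw $x_1,\dots,x_k$ from $D_T$ in validation mode, or from $D_S$ in learning mode. Skip the trial if $g$ vanishes at one of them. Otherwise, run the ellipsoid method of Lemma 3 with the vectors $\hat c(w)$, the radius $r=\alpha$, and the set
$$C=\{w:\|w\|\le2,\ \ w\cdot z(x_i)\ge3\gamma/4\ \text{ for all } i\le k\}.$$
3. Among all listed vectors $w$, return the region $A_w$ that maximizes $\hat J$. If no vector was listed, return the empty set.

#### 5.1.2 Proof of Proposition 1

The resource bounds follow from the description. Write $B=B(g)$ and suppose that $\nu(B)>\varepsilon$.

*Sampling errors.* The sets $\{x:w\cdot z(x)\ge\theta\}$ form a class of VC dimension at most $d+1$. Apply Lemma 4 to this class, with the multipliers $y\,g(x)$ and $y\,w^*\!\cdot x$ on the source, and the multiplier $1$ on the target. With probability at least $1-\delta'/2$, all the corresponding averages are accurate within $\alpha$. In particular, $|\hat J(A_w)-J(A_w)|\le2\alpha$ for all $w$.

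Moreover,
$$\frac{\mathbf 1[s\ge\gamma/4]}{s}=\frac4\gamma\,\mathbf 1[s\ge\gamma/4]-\int_{\gamma/4}^\infty\mathbf 1[s\ge\theta]\,\frac{d\theta}{\theta^2}$$
is a combination of indicators with total weight $8/\gamma$. Taking $s=w\cdot z(x)$ gives, for all $w$,
$$|(\hat c(w)-c(w))\cdot w^*|\le8\alpha/\gamma.\tag{6}$$

*A good trial exists.* Let $\mu$ be the restriction of $\nu$ to $B$, normalized to a probability measure. Call a trial *good* if all its points belong to $B$ and every $w\in C$ has $\mu(A_w)\ge\tau$. By Lemma 1, applied to the law of $z(x)$, a tuple drawn from $\mu^k$ is good with probability at least $1/2$.

In both modes, the marginal from which we draw dominates $\nu$, and hence dominates $\varepsilon\mu$. Each trial is therefore good with probability at least $\varepsilon^k/2$. Some trial is good with probability at least $1-\delta'/2$.

*A good trial yields a high score.* In a good trial, $C$ contains the ball of radius $\alpha\le\gamma/4$ around $w^*$. By Lemma 3, some listed $w\in C$ satisfies $\hat c(w)\cdot w\ge\hat c(w)\cdot w^*-4\alpha/\gamma$. The empirical version of (4), together with (5) and (6), gives
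$$\hat J(A_w)\ge a\,D_T(A_w\cap B)+\frac\gamma2\,\sigma(A_w\cap B)-\frac{13\alpha}\gamma.$$
Since $\nu(A_w\cap B)\ge\varepsilon\tau$, the first two terms sum to at least $\gamma\varepsilon^2\tau/2=2\kappa$ in either mode. The returned region thus has score at least $2\kappa-13\alpha/\gamma-2\alpha\ge\kappa$. ∎

### 5.2 Using a Kernel Function

The second search uses only inner products between examples, so it applies in any Hilbert space. It combines a one-sided Chebyshev polynomial with the idea of witnessing suboptimality by a squared polynomial. Diakonikolas et al. (2020) used that idea for well-behaved marginals.

**Proposition 2.** *Let $\ell=\lceil\gamma^{-1/2}\ln(4/\varepsilon)\rceil$. There is a search of strength $\kappa=72^{-\ell}$ that uses $\operatorname{poly}(1/\kappa,\ln(1/\delta'))$ examples, inner products, and other operations.*

*Proof.* Let $\varphi(x)=(\ell+1)^{-1/2}\big(1,z(x),z(x)^{\otimes2},\dots,z(x)^{\otimes\ell}\big)$, so that $\|\varphi(x)\|\le1$. Define the self-adjoint operator
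$$\Lambda=a\,\mathbf E_{D_T}\big[\mathbf 1_{g\ne0}\ \varphi\otimes\varphi\big]-\mathbf E_{P_S}\big[y\,g\ \varphi\otimes\varphi\big].$$
Suppose that $\nu(B(g))>\varepsilon$. We first show that the largest eigenvalue of $\Lambda$ is at least $3\kappa$.

Let $q(s)=T_\ell(1+2s)$, where $T_\ell$ is the Chebyshev polynomial of degree $\ell$. Then $|q|\le1$ on $[-1,0]$. For $s\ge\gamma$,
$$q(s)\ge\tfrac12(1+2\sqrt\gamma)^\ell\ge\tfrac12e^{\ell\sqrt\gamma}\ge2/\varepsilon.$$
All roots of $q$ are negative, so its coefficients are positive. They sum to $T_\ell(3)\le6^\ell$. Hence $q(w^*\!\cdot z(x))=\langle U,\varphi(x)\rangle$ for a vector $U$ with $\|U\|^2\le(\ell+1)36^\ell\le1/\kappa$.

Where $w^*\!\cdot z>0$, Assumption 1 gives $-\eta g=|\eta|$. Everywhere else, $q(w^*\!\cdot z)^2\le1$. Therefore
$$\langle U,\Lambda U\rangle\ge\frac4{\varepsilon^2}\Big(a\,D_T(B(g))+\sigma(B(g))\Big)-1\ge3,$$
which proves the claim.

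With $O(\kappa^{-2}\ln(2/\delta'))$ examples, the empirical operator $\hat\Lambda$ is within $\kappa/4$ of $\Lambda$ in Hilbert–Schmidt norm, with probability at least $1-\delta'/2$ (Lemma 4). From the kernel matrix of the sample, compute a unit vector $V$ that maximizes $\langle V,\hat\Lambda V\rangle$ up to $\kappa/2$. Then $\langle V,\Lambda V\rangle\ge2\kappa$.

For the level sets $A_t=\{x: g(x)\ne0,\ \langle V,\varphi(x)\rangle^2>t\}$, we have
$$\int_0^1J(A_t)\,dt=\langle V,\Lambda V\rangle\ge2\kappa.$$
These sets are nested. By Lemma 4, a fresh sample of the same order of size estimates all their scores within $\kappa/2$, with probability at least $1-\delta'/2$. The empirically best set then has score at least $\kappa$. ∎

This gives the second bound in $\mathsf T$, and completes the proofs of Theorems 1 and 2.

## 6 Optimality of the Square Root

Consider algorithms that know both marginals, but access the source labels only through *statistical queries*. A query is a function $\phi:X\to[-1,1]$, and the answer is any number within a given tolerance of $\mathbf E_{P_S}[y\,\phi(x)]$. Our algorithms use the labels only through such averages. So does full-batch gradient descent on a loss with bounded gradients.

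**Theorem 3.** *There is a constant $c>0$ such that the following holds for all large $n$. Let $d\ge n^2+1$, $\gamma\le c/n^2$, and $\varepsilon\le c/\sqrt n$. No algorithm making at most $e^{n/100}$ statistical queries of tolerance $e^{-n/100}$ satisfies (2) with probability $2/3$ on all domains obeying Assumption 1. The same holds for the guarantee of Theorem 2, even if the output may be any classifier.*

The proof is in Appendix C. Taking $n$ of order $\sqrt{\min\{d,1/\gamma\}}$ shows that, for inverse polynomial $\gamma$ and $\varepsilon$ in this range, the exponent of $\mathsf T$ is optimal in this model up to logarithmic factors.

## 7 Generalization to Multisource Domain Adaptation

Germain et al. (2015) also ask how to choose the weights $v$ of $N$ source domains. When the sources share a Bayes classifier, our certificate competes with all weights at once.

Suppose that each source satisfies Assumption 1 with the same $w^*$. Let $\sigma_j$ and $s_{\gamma,j}$ be the quantities of Section 2.1 for source $j$. Let $\Psi_v$ be the transfer profile of the mixture with weights $v$.

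**Corollary 2.** *Run Theorems 2 and 1 on the uniform mixture of the sources, with accuracy $\varepsilon/N$. With probability at least $1-2\delta$,*
$$R_{P_T}(\hat h)-\lambda_\gamma\ \le\ \operatorname{val}(\hat h)\ \le\ \inf_v\,\Psi_v\Big(5\varepsilon+4\sum_js_{\gamma,j}\Big)+3\varepsilon.$$

*Proof.* Every source regression function has the sign of $w^*\!\cdot x$ wherever it is nonzero. Hence each mixture satisfies Assumption 1, with signal measure $\sum_jv_j\sigma_j$. This measure is at most $N$ times that of the uniform mixture, whose profile therefore satisfies $\Psi(s)\le\Psi_v(Ns)$. The claim now follows from the two theorems. ∎

The number of sources enters the exponent only through $\ln(N/\varepsilon)$.

## 8 Discussions

### 8.1 Comparison with Earlier Results

For a noiseless source, validation with exponents of the same order can be obtained by combining Kalai and Kanade (2021) with the one-sided learners recalled in Section 2.3. We do not claim that case as new. The idea of abstaining on successive regions comes from Goldwasser et al. (2020) and Kalai and Kanade (2021).

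What is new is that the same exponents are attainable under every noise that leaves the Bayes classifier linear. Noise enters the certificate through the *excess* source risk and the signal measure, so the certificate can tend to zero even when a constant fraction of the labels is flipped. Theorem 2 appears to be new in supervised learning as well. We know of no earlier algorithm that reaches the Bayes risk in time $2^{o(d)}$ under Massart noise, for arbitrary marginals and arbitrary inverse polynomial margins.

### 8.2 Limitations

The algorithms are not practical, and their sample sizes are superpolynomial. Proposition 1 allows a trade-off: a larger $k$ uses fewer labels and more time. The validity of the certificate rests on Assumption 1, and the terms $\lambda_\gamma$ and $s_\gamma$ count the mass near the boundary. Finally, Theorem 3 concerns statistical queries only, and does not cover constant $\varepsilon$.

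## 9 Conclusion and Future Work

We have shown that linear classifiers can be learned from a noisy source, and validated on an arbitrary unlabeled target, in time $\exp\big(\tilde O(\sqrt{\min\{d,1/\gamma\}})\big)$. This exponent is optimal for statistical queries. The certificate also controls the term neglected in PAC-Bayesian domain adaptation, for all posteriors at once.

Two questions remain. The first is whether the dependence on $\gamma$ can be removed while keeping a running time of $2^{o(d)}$. The second is whether Assumption 1 can be weakened to the existence of a linear classifier with small constant source risk. Inequality (5) can fail in that setting, so a different retraining step would be needed.

## A Some Tools

**Lemma 3 (ellipsoid method).** *Let $C$ be a convex subset of the ball of radius $2$, given by a separation oracle, and let $0<r\le1$. Suppose that querying a point $w\in C$ returns a vector $c_w$ of norm at most $L$. In $O(d^2\ln(2/r))$ steps, one can list points of $C$ with the following property. For every ball of center $u$ and radius $r$ contained in $C$, some listed $w$ satisfies $c_w\cdot w\ge c_w\cdot u-Lr$.*

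*Proof.* Start from the ball of radius $2$. If the current center $w$ lies outside $C$, cut with the separation oracle. Otherwise, list $w$ and keep the halfspace $\{v:c_w\cdot(v-w)\ge0\}$. If $c_w=0$, stop, since the claim then holds.

Each central cut reduces the volume of the enclosing ellipsoid by a factor of at least $e^{1/(2d+2)}$ (Grötschel et al., 1988). After more than $2d(d+1)\ln(2/r)$ steps, some point $v$ of the given ball has been cut away. Cuts from the separation oracle preserve $C$. Hence $c_w\cdot w>c_w\cdot v\ge c_w\cdot u-Lr$ for a listed $w$. ∎

**Lemma 4 (standard concentration bounds; see Boucheron et al., 2013).** *Each of the following holds with probability at least $1-\delta$.*

1. *Let $b$ be a fixed function with values in $[-1,1]$, and let $\mathcal A$ be a class of sets of VC dimension $V$. With $O(\alpha^{-2}(V+\ln(1/\delta)))$ examples, the empirical means of $b\,\mathbf 1_A$ are within $\alpha$ of their expectations for all $A\in\mathcal A$.*
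2. *The mean of $O(\alpha^{-2}\ln(2/\delta))$ independent copies of a Hilbert space vector of norm at most $1$ is within $\alpha$ of its expectation.*

**Lemma 5 (McAllester, 1999; Maurer, 2004).** *Fix a prior $\pi$ and a loss with values in $[0,1]$, and draw $m\ge8$ examples. With probability at least $1-\delta$, for all $\rho$, the true and empirical $\rho$-average losses differ by at most $\sqrt{(\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt m/\delta))/(2m)}$.*

## B Proof of Lemma 2

Let $M_w(x)$ be $w\cdot x/\gamma$ clipped to $[-1,1]$. This is the mean vote of the classifiers $\operatorname{sgn}(w\cdot x-\theta)$ for $\theta$ uniform on $[-\gamma,\gamma]$. Clipping is nondecreasing and $1$-Lipschitz, and it fixes $\pm1$. Hence
$$M_w(x)-g(x)=\phi_w(x)\,\big(w\cdot x/\gamma-g(x)\big)$$
for a computable $\phi_w(x)\in[0,1]$.

Consider the affine function $L_w(v)=\mathbf E_{P_S}[y\,\phi_w(x)(v\cdot x/\gamma-g(x))]$. It satisfies $L_w(w)=\mathbf E_{P_S}[y(M_w-g)]$. By Assumption 1,
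$$\eta(x)\big(w^*\!\cdot x/\gamma-g(x)\big)\ge|\eta(x)|\,\big(|w^*\!\cdot x|/\gamma-1\big),$$
so $L_w(w^*)\ge-s_\gamma$.

Run Lemma 3 on the ball of radius $2$, with $r=\gamma\varepsilon/4$. For $c_w$, use a fresh empirical estimate of $\nabla L_w$ with error at most $\varepsilon/12$. Its norm is at most $1/\gamma$. Since $\|w-w^*\|\le3$, some listed $w$ has
$$L_w(w)\ge L_w(w^*)-\varepsilon/4-3\varepsilon/12\ge-s_\gamma-\varepsilon/2.$$
The risk of $\operatorname{sgn}(w\cdot x-\theta)$, averaged over $\theta$, is then at most $R_{P_S}(g)+s_\gamma/2+\varepsilon/4$. Minimize the empirical risk over all listed vectors and all thresholds, on a fresh sample. This loses at most a further $\varepsilon/2$. By Lemma 4 and a union bound, polynomially many examples make all these estimates accurate with probability at least $1-\delta$. ∎

## C Proof of Theorem 3

We hide a direction in Gaussian space and then lift to monomials, a strategy also used by Diakonikolas and Kane (2022). The counting argument is that of Blum et al. (1994).

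*The domains.* Define the even function
$$\chi(t)=\frac12\int_1^5\cos(st)\,ds=\frac{\cos(3t)\sin(2t)}{t},$$
which satisfies $|\chi|\le2$. It decreases strictly from $2$ to $0$ on $[0,\pi/6]$. It is nonpositive on $[\pi/6,1]$, and smaller than $1$ for $t>1$. Thus there is a constant $t_0\in(0,\pi/6)$ such that $\chi(t)-1$ has the sign of $t_0^2-t^2$.

Let $Z\sim\mathcal N(0,I_n)$. Both marginals are the law $D$ of
$$x=(1,ZZ^\top)\big/\sqrt{1+\|Z\|^4},$$
padded with zeros up to dimension $d$. For a unit vector $u$, put $\chi_u=\chi(\sqrt n\,u\cdot Z)$. This is a function of $x$, because $\chi$ is even. We compare the source regression functions
$$\eta_0=-\tfrac13\qquad\text{and}\qquad\eta_u=\tfrac13(\chi_u-1).$$
They satisfy Assumption 1, with $w^*=(-1,0)$ and with $w^*$ proportional to $(t_0^2/n,-uu^\top)$ respectively. In each case, the target labels are $h_{w^*}(x)$.

The variable $t=\sqrt n\,u\cdot Z$ has density at most $1/\sqrt n$, and of order $1/\sqrt n$ on $[-1,1]$. Hence there is a constant $c_1>0$ such that, under $\eta_u$,
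$$D(h_{w^*}=1)\ge\mathbf E\max(\eta_u,0)\ge c_1/\sqrt n.\tag{7}$$
Except with probability $e^{-\Omega(n)}$, we have $\|Z\|^2\le2n$, and then $|w^*\!\cdot x|\ge|t_0^2-t^2|/(4n^2)$. On this event, $|w^*\!\cdot x|<\gamma$ implies $\big||t|-t_0\big|<4c/t_0$. For large $n$, it follows that
$$\lambda_\gamma,\ s_\gamma=O(c/\sqrt n).\tag{8}$$

*Queries do not find the direction.* By Hoeffding's inequality for random sign vectors, there is a set $\mathcal U$ of $\lfloor e^{n/20}\rfloor$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. For distinct $u,u'\in\mathcal U$ and $s,s'\ge1$, we have $\|su\pm s'u'\|^2\ge1$. The identity $\mathbf E\cos(v\cdot Z)=e^{-\|v\|^2/2}$ then gives
$$|\mathbf E\,\chi_u\chi_{u'}|\le4e^{-n/2},\qquad|\mathbf E\,\chi_u|\le2e^{-n/2}.$$
For large $n$, the Gram matrix of the functions $\chi_u$ therefore has norm at most $5$. Every query $\phi$ satisfies $\sum_u(\mathbf E\,\chi_u\phi)^2\le5$.

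The values of a query under $\eta_u$ and under $\eta_0$ differ by $\frac13\mathbf E\,\chi_u\phi$. This difference exceeds the tolerance for at most $e^{2n/100}$ directions $u$. Let the oracle return the value under $\eta_0$ whenever it is allowed to.

Fix the random seed of the algorithm and consider its run under $\eta_0$. If it outputs a classifier, count this classifier as one more query. At most $(e^{n/100}+1)e^{2n/100}=o(|\mathcal U|)$ directions are detected by any of these queries. Averaging over the seed, there is a direction $u$ that goes undetected with probability $1-o(1)$. On that event, the runs under $\eta_u$ and $\eta_0$ coincide.

*Validation.* Take $f\equiv-1$. Under $\eta_0$, we have $\mathcal E_S(f)=0$ and $\Psi(s)\le3s$, so (2) requires $\operatorname{val}(f)\le6\varepsilon$. Under $\eta_u$, by (7) and (8), it requires $\operatorname{val}(f)\ge(c_1-O(c))/\sqrt n$. This exceeds $6\varepsilon$ when $c$ is small. The two requirements cannot both hold with probability $2/3$.

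*Learning.* Let $g$ be the output. With probability $1-o(1)$, we have $\mathbf E\,\eta_ug\le\mathbf E\,\eta_0g+e^{-n/100}\le\frac13+e^{-n/100}$. On the other hand,
$$\mathbf E|\eta_u|=\tfrac13-\tfrac13\mathbf E\,\chi_u+2\,\mathbf E\max(\eta_u,0).$$
Therefore $\mathcal E_S(g)=\frac12(\mathbf E|\eta_u|-\mathbf E\,\eta_ug)\ge c_1/\sqrt n-e^{-\Omega(n)}$. By (8), this exceeds $2(\varepsilon+s_\gamma)$ when $c$ is small. ∎
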